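\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[title]{appendix}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bh}{\widehat{\beta}}
\newcommand{\bt}{\widetilde{\beta}}
\newcommand{\bs}{\beta^*}
\newcommand{\tht}{\widehat{\theta}}
\newcommand{\lh}{\widehat{\lambda}}
\newcommand{\ls}{\lambda^*}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]

\title{\bf A short proof of a corrected prediction bound for tuning-free ridge estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The t-ridge of Huang, Xie, and Lederer is a variant of the ridge estimator that has no tuning parameter.
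Its two main guarantees say that it lies on the ridge path and that it satisfies a prediction bound in generalized linear models.
We show that both are false as stated, so that neither can be proved at full strength.
We then give short proofs of corrected versions.
In particular, we obtain the original prediction bound, with its original constant, under one added condition.
This condition is weaker than the path property on which the original proof rests, and it is necessary when the regression vector is zero.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Ridge estimators \citep{HK} balance a data-fitting function against the squared Euclidean norm of the parameter.
The balance is set by a tuning parameter, which is usually chosen in a separate step, for example by cross-validation.
\citet{HXL}, henceforth HXL, remove this step: they drop the square in the penalty and divide the data-fitting function by the norm of its gradient.
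The resulting \emph{t-ridge} combines the edr \citep{HDHL} with the trex \citep{LM}.

The theory of HXL has two main statements.\footnote{All references to HXL are to the arXiv version of February 2020. We have not compared the later journal version.}
Their Theorem~2.2 says that every t-ridge estimator~$\bh$ is a ridge estimator.
Their Theorem~3.2 deduces that, in a generalized linear model with design~$X$ and regression vector~$\bs$,
\begin{equation}
\label{eq:claim}
\norm{X(\bh-\bs)}^2\le 2C^2\max\{\ls,\lh\}\norm{\bs}.
\end{equation}
Here $\ls$ and $\lh$ are the norms of the score at $\bs$ and $\bh$, and $C$ is a margin constant.
We know of no proof of these statements other than theirs, and of no earlier correction.

Both statements already fail in logistic regression with only an intercept and the two outcomes $0$ and~$1$.
The ridge path is then $\{0\}$, while the t-ridge objective function is
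\begin{equation}
\label{eq:tiny}
\beta\mapsto\frac{2\log\big(2\cosh(\beta/2)\big)}{|\tanh(\beta/2)|}+|\beta|.
\end{equation}
This function tends to infinity at $0$ and at $\pm\infty$, so it has minimizers, and they are nonzero.
They are thus off the ridge path, and they violate~\eqref{eq:claim} for $\bs=0$, whatever the value of~$C$.

Our aim is therefore a simple proof of what remains true.
Two earlier ideas enter.
The first is the basic inequality for penalized estimators, which compares the objective function at the estimator and at the target \citep{BvdG,ZL}.
The second comes from the work closest to ours: \citet[Theorems~2 and~3]{BGLM} bound the prediction error of the trex in linear regression, assuming that the signal is sufficiently strong and that the norm of the score is no larger at the estimator than at the origin.
The latter assumption turns out to be exactly what is missing from Theorem~2.2 of HXL.

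The paper contributes the following:
\begin{itemize}
\item We determine when the t-ridge is on the ridge path, for every convex and differentiable data-fitting function (Theorem~\ref{thm:path}).
\item We prove~\eqref{eq:claim} whenever the t-ridge is on the ridge path or $\lh\le\ls$, and we give an explicit remainder otherwise (Theorem~\ref{thm:tridge}). The proof consists of one directional derivative and comparisons with the two points $0$ and~$\bs$. It involves no ridge or edr estimator.
\item We show that the failure of the original statements persists for large samples and for nonzero regression vectors (Section~\ref{sec:counter}).
\end{itemize}

\section{Methodology}
\label{sec:methodology}

Let $D:\R^p\to\R$ be a convex and differentiable data-fitting function, and let $s:=-\nabla D$ be its score.
Convexity gives
\begin{equation}
\label{eq:tangent}
D(\theta')\ge D(\theta)-\ip{s(\theta)}{\theta'-\theta}\qquad\text{for all }\theta,\theta'\in\R^p.
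\end{equation}
A \emph{ridge estimator} for $\tau\in[0,\infty)$ minimizes $D(\theta)+\tau\norm{\theta}^2$; equivalently, it solves $s(\theta)=2\tau\theta$.
As in HXL, the ridge estimator for $\tau=\infty$ is~$0$.
The \emph{ridge path} is the set of all ridge estimators for $\tau\in[0,\infty]$.
An \emph{edr estimator} for $\lambda\ge0$ minimizes $D(\theta)+\lambda\norm{\theta}$.
Finally, a \emph{t-ridge estimator}~$\tht$ is a global minimizer of
\begin{equation}
\label{eq:objective}
f(\theta):=\frac{D(\theta)}{\norm{s(\theta)}}+\norm{\theta}
\end{equation}
over the set where $s(\theta)\ne0$.
We write
\[
\lh:=\norm{s(\tht)}>0\qquad\text{and}\qquad\lambda_0:=\norm{s(0)}.
\]
These two numbers decide whether the path property holds (Appendix~\ref{sec:proofs} contains the proofs).

\begin{thm}[When the t-ridge is on the ridge path]
\label{thm:path}
A t-ridge estimator~$\tht$ is on the ridge path if and only if $\lh\le\lambda_0$.
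In that case, it is the ridge estimator for $\tau=\lh/(2\norm{\tht})\in(0,\infty]$ and an edr estimator for~$\lh$.
\end{thm}

\noindent
Theorem~2.2 of HXL asserts the same conclusion without the condition $\lh\le\lambda_0$.
Its proof uses that the score at the edr estimator for~$\lambda$ has norm~$\lambda$.
For $\lambda>\lambda_0$, however, the edr estimator is~$0$, and its score has norm~$\lambda_0$.

\section{Applications in generalized linear models}
\label{sec:applications}

We now turn to prediction. The results on the t-ridge in this section are proved independently of Theorem~\ref{thm:path}.

\subsection{The t-ridge in generalized linear models}

Let $X\in\R^{n\times p}$ have rows $x_1^\top,\dots,x_n^\top$, with $n$ and $p$ arbitrary.
The outcomes $y_1,\dots,y_n$ follow a nondegenerate exponential family with cumulant function $b:\R\to\R$ and canonical parameters $x_i^\top\bs$.
Since $b''$ is a positive multiple of the variance, we have $b''>0$.
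The Gaussian, Poisson, and Bernoulli models correspond to $b(z)=z^2/2$, $e^z$, and $\log(1+e^z)$.
The data-fitting function of HXL and its score are
\begin{equation}
\label{eq:glm}
D(\beta)=\sum_{i=1}^n\big(b(x_i^\top\beta)-y_ix_i^\top\beta\big),
\qquad
s(\beta)=\sum_{i=1}^n\big(y_i-b'(x_i^\top\beta)\big)x_i.
\end{equation}
We denote t-ridge estimators by~$\bh$ and set $\ls:=\norm{s(\bs)}$.
The results below are deterministic.
They also hold, with the same proofs, if a constant is added to~$D$; this covers $D(\beta)=\norm{y-X\beta}^2/2$.

\subsection{Prediction bounds}

Like HXL, we apply the margin condition at the estimator. Our constant~$C$ corresponds to their $\max_iC_i$.

\begin{condition}[Margin condition at $\beta$]
\label{cond:margin}
The constant $C>0$ satisfies, for all $i\in\{1,\dots,n\}$,
\[
b(x_i^\top\beta)-b(x_i^\top\bs)-b'(x_i^\top\bs)\,x_i^\top(\beta-\bs)\ge\frac{1}{C^2}\big(x_i^\top(\beta-\bs)\big)^2.
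\]
\end{condition}

For comparison, we first record what the usual basic inequality gives for edr and ridge estimators.

\begin{thm}[Prediction bound for edr and ridge]
\label{thm:edr}
Let $\bt$ be an edr estimator for~$\lambda$, or let $\bt$ be a ridge estimator and $\lambda:=\norm{s(\bt)}$.
Under Condition~\ref{cond:margin} at~$\bt$,
\[
\norm{X(\bt-\bs)}^2\le C^2(\ls+\lambda)\norm{\bs}+C^2(\ls-\lambda)\norm{\bt}.
\]
\end{thm}

\noindent
For $\lambda\ge\ls$, the right-hand side is at most $2C^2\lambda\norm{\bs}$, which recovers Theorem~3.1 of HXL; see also \citet[Theorem~1]{ZL}.

Our main result concerns the t-ridge itself.

\begin{thm}[Prediction bound for the t-ridge]
\label{thm:tridge}
Let $\bh$ be a t-ridge estimator, assume Condition~\ref{cond:margin} at~$\bh$, and set $\Lambda:=\max\{\ls,\lh\}$.
\begin{enumerate}
\item If $\lh\le\max\{\ls,\lambda_0\}$, then~\eqref{eq:claim} holds. More precisely,
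\[
\norm{X(\bh-\bs)}^2\le C^2(\ls+\Lambda)\norm{\bs}.
\]
\item If $\ls>0$, then, with no restriction on $\lh$,
\[
\norm{X(\bh-\bs)}^2\le C^2(\ls+\Lambda)\norm{\bs}+C^2\Big(\frac{\Lambda}{\ls}-1\Big)D(\bs).
\]
\item If $\bs=0$, then the condition in Part~1 is also necessary for~\eqref{eq:claim}.
\end{enumerate}
\end{thm}

\noindent
By Theorem~\ref{thm:path}, Part~1 covers every t-ridge estimator on the ridge path, and hence every case in which the first step of the proof in HXL is valid.
It also covers the whole case $\lh\le\ls$, on or off the path.
This is the case that HXL emphasize, because the bound then matches that of the optimally tuned edr.
It cannot be read off from the edr argument, which leaves the term $(\ls-\lh)\norm{\bh}$ seen in Theorem~\ref{thm:edr}; the last step in Appendix~A.5 of HXL omits this term.

The proof of Theorem~\ref{thm:tridge} rests on the following observation.

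\begin{lemma}[Sign of the data-fitting term]
\label{lem:sign}
Every t-ridge estimator satisfies $D(\bh)\ge0$, and therefore
\begin{equation}
\label{eq:compare}
D(\bh)+\lambda\norm{\bh}\le\lambda f(\beta)\qquad\text{whenever }\lambda\ge\lh\text{ and }s(\beta)\ne0.
\end{equation}
Moreover, $\lh\le\lambda_0$ implies $\bh=0$.
\end{lemma}

\noindent
Together with Theorem~\ref{thm:path}, the lemma shows that in a generalized linear model, the only point of the ridge path that can minimize~$f$ is the origin.

\section{Counterexamples}
\label{sec:counter}

We now show that the original statements are not rescued by excluding small samples or $\bs=0$, nor by reading them as statements about the algorithm of HXL.

\subsection{Bernoulli case}

\begin{thm}[The t-ridge stays away from zero]
\label{thm:counter}
Let $b(z)=\log(1+e^z)$, $p=1$, and $x_1=\dots=x_n=1$.
If the mean~$\bar y$ of the outcomes lies in $[1/3,2/3]$, then t-ridge estimators exist, and each of them satisfies $1/20<|\bh|<7$.
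\end{thm}

\noindent
By Lemma~\ref{lem:sign} and Theorem~\ref{thm:path}, none of these estimators is on the ridge path.
For $|\bs|\le1/40$, Condition~\ref{cond:margin} holds at~$\bh$ with $C^2=2/b''(7)$, because $b''\ge b''(7)$ on $[-7,7]$.
The left-hand side of~\eqref{eq:claim} exceeds $n/1600$, while the right-hand side is at most $2C^2n|\bs|$, since $|s|\le n$.
Hence~\eqref{eq:claim} fails for all $\bs$ in a neighborhood of zero that does not depend on~$n$.
By the law of large numbers, it does so with probability tending to one.

Example~\eqref{eq:tiny} is the case $n=2$.
There, $D>0$ everywhere and $f$ is even, so the uniqueness claimed in Theorem~2.3 of HXL fails as well.
Moreover, $|s(\beta)|=|\tanh(\beta/2)|$, so that $\lambda_0<\lh<\ls$ if $|\bs|\ge7$.
This contradicts Lemma~3.1 of HXL, by which $D(\bh)>0$ would imply $\lh\ge\ls$.
It also shows that the condition in Part~1 of Theorem~\ref{thm:tridge} is strictly weaker than the path property.

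\subsection{Gaussian case}

Let $D$ be exactly as in~\eqref{eq:glm} with $b(z)=z^2/2$, and assume $X^\top y\ne0$.
A least-squares solution~$\beta^\circ$ satisfies $D(\beta^\circ)=-\norm{X\beta^\circ}^2/2<0$ and $s(t\beta^\circ)=(1-t)X^\top y$.
Thus $f(t\beta^\circ)\to-\infty$ as $t\uparrow1$, and no t-ridge estimator exists.

\subsection{Output of the algorithm}

Algorithm~1 of HXL returns a ridge estimator~$\bt$ for some data-dependent $\tau\in(0,\infty)$.
If $\lambda_0>0$, then $X\bt\ne0$: otherwise, $s(0)=s(\bt)=2\tau\bt$ would be a nonzero vector in both the row space and the kernel of~$X$.
Hence $\bt$, too, violates~\eqref{eq:claim} when $\bs=0$.
A valid guarantee for~$\bt$ is Theorem~\ref{thm:edr}.

\section{Discussion}
\label{sec:discussion}

The original route to~\eqref{eq:claim} passes through the equivalence of edr and ridge, the path property, and the prediction bound for the edr.
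Theorem~\ref{thm:tridge} needs none of these: once the data-fitting term is known to be nonnegative at the estimator, the t-ridge objective function has a basic inequality of its own.

Our result falls short of the original statement by the condition $\lh\le\max\{\ls,\lambda_0\}$, which Section~\ref{sec:counter} shows cannot simply be removed.
We do not claim that the remainder in Part~2 of Theorem~\ref{thm:tridge} is sharp.

Our findings do not contradict the simulations of HXL, which concern the ridge estimator selected by their algorithm.
They do show that a theory for that estimator has to start from the selection rule, because the global minimizer of~\eqref{eq:objective} is in general a different object.

\begin{appendices}

\section{Proofs}
\label{sec:proofs}

Sections~\ref{sec:proofsign} and~\ref{sec:prooftridge} together form the complete proof of the main result.

\subsection{Proof of Lemma~\ref{lem:sign}}
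\label{sec:proofsign}

\begin{proof}
The unit vector $u:=s(\bh)/\lh$ lies in the row space of~$X$.
Hence $Xu\ne0$, and $h:=\sum_ib''(x_i^\top\bh)(x_i^\top u)^2$ is positive.
At~$\bh$, the derivatives of $D$ and $\norm{s}$ in direction~$u$ are $-\lh$ and~$-h$.
The quotient rule and $\norm{\bh+tu}\le\norm{\bh}+t$ give
\[
0\le f(\bh+tu)-f(\bh)\le t\,hD(\bh)/\lh^2+o(t)\qquad\text{as }t\downarrow0.
\]
Thus $D(\bh)\ge0$.
For $\lambda\ge\lh$, it follows that $D(\bh)/\lambda+\norm{\bh}\le f(\bh)\le f(\beta)$, which is~\eqref{eq:compare}.

If $\lh\le\lambda_0$, we may take $\lambda=\lambda_0$ and $\beta=0$ to get $D(\bh)+\lambda_0\norm{\bh}\le D(0)$.
If $X\bh$ were nonzero, strict convexity of~$b$ would give $D(\bh)>D(0)-\ip{s(0)}{\bh}\ge D(0)-\lambda_0\norm{\bh}$, a contradiction.
So $X\bh=0$, whence $D(\bh)=D(0)$ and $\bh=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tridge}}
\label{sec:prooftridge}

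\begin{proof}
Summing Condition~\ref{cond:margin} at a point~$\beta$ over~$i$ and applying the Cauchy--Schwarz inequality yields
\begin{equation}
\label{eq:margin}
\begin{aligned}
C^{-2}\norm{X(\beta-\bs)}^2&\le D(\beta)-D(\bs)+\ip{s(\bs)}{\beta-\bs}\\
&\le D(\beta)+\ls\norm{\beta}-D(\bs)+\ls\norm{\bs}.
\end{aligned}
\end{equation}
If $\ls>0$, then~\eqref{eq:compare} with $\lambda=\Lambda$ gives
\[
D(\bh)+\ls\norm{\bh}\le\Lambda f(\bs)=\frac{\Lambda}{\ls}D(\bs)+\Lambda\norm{\bs}.
\]
Inserting this into~\eqref{eq:margin} at $\beta=\bh$ proves Part~2.
It also proves Part~1 when $\lh\le\ls$, since then $\Lambda=\ls>0$.

When $\lh\le\lambda_0$, Lemma~\ref{lem:sign} gives $\bh=0$.
Then $D(\bh)-D(\bs)\le\lh\norm{\bs}$ by~\eqref{eq:tangent}, and Part~1 again follows from~\eqref{eq:margin}.

For Part~3, note that~\eqref{eq:claim} with $\bs=0$ forces $X\bh=0$, and hence $\lh=\lambda_0$.
\end{proof}

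\subsection{Proof of Theorem~\ref{thm:path}}

\begin{proof}
Any point $\theta$ on the ridge path satisfies $\ip{s(\theta)}{\theta}=\lambda\norm{\theta}$ with $\lambda:=\norm{s(\theta)}$.
By~\eqref{eq:tangent}, we have for all~$\theta'$
\begin{equation}
\label{eq:ridgeedr}
D(\theta')+\lambda\norm{\theta'}\ge D(\theta')+\ip{s(\theta)}{\theta'}\ge D(\theta)+\lambda\norm{\theta},
\end{equation}
so $\theta$ is an edr estimator for~$\lambda$.
This settles the case $\tht=0$, and we assume $\tht\ne0$ from now on.

Suppose that $\tht$ is on the ridge path.
The value of~$\tau$ follows from $s(\tht)=2\tau\tht$.
Moreover, \eqref{eq:ridgeedr} and~\eqref{eq:tangent} give $\lh\norm{\tht}\le D(0)-D(\tht)\le\lambda_0\norm{\tht}$, so $\lh\le\lambda_0$.

Conversely, suppose that $\lh\le\lambda_0$. We show that $s(\tht)$ is a positive multiple of~$\tht$.
If $D(\tht)\ge0$, then for all~$\theta$,
\[
D(\tht)+\lambda_0\norm{\tht}\le\lambda_0f(\tht)\le\lambda_0f(0)=D(0)\le D(\theta)+\lambda_0\norm{\theta}.
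\]
The gradient of the right-hand side therefore vanishes at~$\tht$, that is, $s(\tht)=\lambda_0\tht/\norm{\tht}$.

If $D(\tht)<0$, we take a proximal step \citep{Moreau}.
Let $v$ minimize the strongly convex function $v\mapsto D(\tht+v)+\norm{v}^2/2$.
Then $s(\tht+v)=v$, and $v\ne0$ because $s(\tht)\ne0$.
Applying~\eqref{eq:tangent} at $\tht+v$ and at~$\tht$ gives
\[
\norm{v}^2\le D(\tht)-D(\tht+v)\le\lh\norm{v}.
\]
Hence $\norm{v}\le\lh$, and
\[
f(\tht+v)\le\frac{D(\tht)-\norm{v}^2}{\norm{v}}+\norm{\tht}+\norm{v}=\frac{D(\tht)}{\norm{v}}+\norm{\tht}\le f(\tht).
\]
Since $\tht$ minimizes~$f$, equality holds throughout.
Thus $\norm{\tht+v}=\norm{\tht}+\norm{v}$ and $D(\tht)=D(\tht+v)+\norm{v}^2$.
The first equality says that $v$ is a positive multiple of~$\tht$.
The second says that the convex function $\theta\mapsto D(\theta)+\ip{v}{\theta}$ takes the same value at~$\tht$ as at its minimizer $\tht+v$.
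Its gradient therefore vanishes at~$\tht$, so $s(\tht)=v$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:edr}}

\begin{proof}
We have $D(\bt)-D(\bs)\le\lambda\norm{\bs}-\lambda\norm{\bt}$, by definition for edr estimators and by~\eqref{eq:ridgeedr} for ridge estimators.
Insert this into~\eqref{eq:margin} at $\beta=\bt$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:counter}}

\begin{proof}
The objective function is
\[
f(\beta)=\frac{b(\beta)-\bar y\beta}{|\bar y-b'(\beta)|}+|\beta|.
\]
The numerator is positive, because $b(\beta)>\max\{0,\beta\}$.
Hence $f(\beta)>|\beta|$, and $f$ tends to infinity at the only zero of the denominator.
By continuity, a minimizer exists.

The objective function is invariant under $(\bar y,\beta)\mapsto(1-\bar y,-\beta)$, so we may assume $\bar y\in[1/2,2/3]$.
Set $a:=\bar y-1/3\in[1/6,1/3]$.
Since $b'(-\log2)=1/3$ and $\bar y+a\le1$, every minimizer satisfies
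\[
|\bh|<f(\bh)\le f(-\log2)=\frac{\log(3/2)+(\bar y+a)\log2}{a}\le\frac{\log3}{a}<\frac{1.1}{a}<7.
\]
Now let $|\beta|\le1/20$.
By convexity, the numerator is at least $\log2-|\beta|/6>0.68$.
Since $b'(0)=1/2$ and $0<b''\le1/4$, the denominator is at most
\[
(\bar y-1/2)+1/80\le a/2+6a/80=0.575\,a.
\]
Thus $f(\beta)>0.68/(0.575\,a)>1.1/a$ wherever $f(\beta)$ is defined, and $\beta$ is not a minimizer.
\end{proof}

\end{appendices}

\end{document}
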